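# DUAL ADJUSTMENT FOR THE UNCAPACITATED FACILITY LOCATION PROBLEM IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The condensed dual of the uncapacitated facility location problem can be improved along dense directions, as in the projection method of Conn and Cornuéjols, or along sparse ones, as in Erlenkotter's heuristic. Methods of the second kind can stall. This paper bounds what is lost when they do, for problems whose service costs are demands times Euclidean distances in the plane. Demands and fixed costs are arbitrary. If no dual variable can be raised alone, and no two can be raised by lowering a third, the dual value is at least one quarter of the integer optimum. If no improving direction has at most t nonzero entries, where t ≥ 3, the dual value is within a factor 1 + O(1/log t) of the linear programming optimum, and this order is best possible. Neither bound depends on the size of the problem or on how the dual solution was reached. The first bound fails in dimension 3 and the second in dimension 8, in both cases by arbitrarily large factors.

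## 1. Statement of the Problem

Let $I$ be a set of $m$ clients and $J$ a finite set of sites. Opening a facility at site $j$ costs $f_j\ge0$, and serving the whole demand of client $i$ from $j$ costs $c_{ij}$. The uncapacitated facility location problem is

$$z_{IP}=\text{Min}\ \sum_{i\in I}\sum_{j\in J}c_{ij}y_{ij}+\sum_{j\in J}f_jx_j \tag{1.1}$$

$$\sum_{j\in J}y_{ij}=1,\qquad 0\le y_{ij}\le x_j,\qquad x_j\in\{0,1\}\qquad\text{for all } i\in I,\ j\in J. \tag{1.2}$$

The *strong linear programming relaxation* asks only that $x_j\ge0$. Its value is given by the *condensed dual*

$$z_{LP}=\text{Max}\ F(v)=\sum_{i\in I}v_i \tag{1.3}$$

$$S_j(v)=\sum_{i\in I}(v_i-c_{ij})^+-f_j\le0\qquad\text{for all } j\in J. \tag{1.4}$$

This is the problem solved by Conn and Cornuéjols [5], with the signs reversed because we use costs rather than profits.

A vector $d$ is an *improving direction* at a feasible $v$ if $\sum_i d_i>0$ and $v+\alpha d$ is feasible for all small $\alpha>0$. The method of [5] obtains its directions by orthogonal projection. Section 6 of [5] contrasts them with the much simpler directions of Erlenkotter [7]. His ascent procedure uses the unit vectors $e_a$, and his adjustment procedure uses $e_{a_1}+\dots+e_{a_s}-e_k$ with $s\ge2$. An improving direction of the latter form remains improving when only two of its positive terms are kept. This leads to the following definitions.

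A feasible $v$ is *E-stationary* if it has no improving direction of the form

$$e_a\qquad\text{or}\qquad e_a+e_b-e_k\quad(a,b,k\text{ distinct}). \tag{1.5}$$

It is *$t$-stationary* if it has no improving direction with at most $t$ nonzero entries.

We ask how weak the bound $F(v)$ can be at such a point. Call a problem *Euclidean* if its clients and sites are points of a Euclidean space and $c_{ij}=w_i|i-j|$, where $w_i>0$ is the demand of client $i$. For Euclidean problems in the plane, we show that E-stationary points are within a factor 4 of $z_{IP}$. We also show that the worst ratio $z_{LP}/F(v)$ over $t$-stationary points is $1+\Theta(1/\log t)$ for $t\ge3$.

Section 2 states the theorems, and Sections 3 and 4 prove the two upper bounds. Section 5 contains the examples that limit them. Section 6 relates the results to Erlenkotter's algorithm, and Section 7 discusses extensions.

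We close this section with some background. Dual ascent is due to Bilde and Krarup [2] and Erlenkotter [7], and was refined by Körkel [12]. Its success has been documented by computation, but we know of no earlier constant guarantee for the points at which ascent and adjustment stop. The closest result is that of Jain and Vazirani [11]. They raise all variables simultaneously from zero and obtain a factor 3 in any metric. Their proof depends on this schedule and says nothing about other blocked solutions.

Better factors are available from algorithms designed for the purpose [9], [13], and there is an approximation scheme in the plane [1]. We do not compete with these factors, since our subject is every stalling point of the dual. Local search on the *primal* problem gives approximation schemes in every fixed dimension [4], [8]. We shall see that the dual behaves differently.

The proofs borrow several devices. Clustering by increasing radius, with a random choice in each cluster, comes from [16] and [3]. Shifted grids come from [10], and their use on several scales from [6]. The encoding of linear equations by clients in Section 5 is in the spirit of Průša and Werner [15].

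## 2. Motivation and Theory

Fix a Euclidean problem and a feasible $v$. Let $B(p,s)$ be the closed ball with center $p$ and radius $s$. We define

$$r_i=v_i/w_i,\qquad h_i(p)=r_i-|p-i|, \tag{2.1}$$

$$T=\{j\in J: S_j(v)=0\}, \tag{2.2}$$

$$N_i=\{j\in T:h_i(j)\ge0\},\qquad P_i=\{j\in T:h_i(j)>0\}. \tag{2.3}$$

We call $r_i$ the *radius* of client $i$, and write $B_i$ for $B(i,r_i)$ and $C_i$ for its boundary. The sites of $N_i$ block an increase of $v_i$. The sites of $P_i$ are released by a decrease. For $j\in T$,

$$f_j=\sum_{k\in I}w_kh_k(j)^+. \tag{2.4}$$

**Theorem 2.1.** For a Euclidean problem in the plane, every E-stationary point satisfies $z_{IP}\le4F(v)$.

**Theorem 2.2.** There is an absolute constant $\kappa_1$ such that, for every $t\ge3$ and every Euclidean problem in the plane, every $t$-stationary point satisfies

$$z_{LP}\le\Big(1+\frac{\kappa_1}{\log t}\Big)F(v).$$

**Theorem 2.3.**

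(a) There is an absolute constant $\kappa_2>0$ such that, for every $t\ge3$, some Euclidean problem in the plane with fewer than $48t$ clients has a $t$-stationary point with $z_{LP}\ge(1+\kappa_2/\log t)F(v)>0$.

(b) In $\mathbb R^3$, the ratio $z_{LP}/F(v)$ is unbounded over E-stationary points of Euclidean problems.

(c) In $\mathbb R^8$, for every fixed $t$, it is unbounded over $t$-stationary points of Euclidean problems.

Part (a) shows that, even in the plane, an exact ascent method may need directions that involve a constant fraction of all the clients.

A simple example shows why three clients must be allowed to move. Place $n$ sites at distinct points $j$ of $[0,1]$, with $f_j=2-j$. At each site put a client with very large demand and dual value 0. Add a client $k$ at the origin with $w_k=1$ and $v_k=2$. Every site is in $T$. The variable $v_k$ cannot rise, and any other variable can rise only if $v_k$ falls by as much. So $v$ is 2-stationary, with $F(v)=2$. Yet giving $k$ the value 0 and all other clients the value 1 is feasible, so $z_{LP}\ge n$.

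The trouble is that one client pays for many facilities deep inside its disc. Adjustment removes this possibility, and leaves multiple payments only near the boundary of the disc. In the plane they can be charged to the length of that boundary.

To make this precise, write $x(X)=\sum_{j\in X}x_j$. A *certificate* for a set $A\subseteq I$ is a vector $x\ge0$ on $T$ with

$$x(P_i)\le1\le x(N_i)\qquad\text{for all } i\in A. \tag{2.5}$$

**Lemma 2.4.**

(a) If $v$ is E-stationary, then every $N_i$ is nonempty, and no $P_k$ contains two disjoint sets $N_a$, $N_b$.

(b) The point $v$ is $t$-stationary if and only if every set of at most $t$ clients has a certificate.

**Proof:** Write $d=d^+-d^-$. By (1.4), small steps along $d$ are feasible if and only if

$$\sum_{i:\,j\in N_i}d_i^+\le\sum_{i:\,j\in P_i}d_i^-\qquad\text{for all } j\in T. \tag{2.6}$$

If $N_a$ is empty, $e_a$ satisfies (2.6). If $N_a$ and $N_b$ are disjoint nonempty subsets of $P_k$, then $a,b,k$ are distinct and $e_a+e_b-e_k$ satisfies (2.6). This proves (a).

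By Farkas' lemma, $A$ has no certificate if and only if there are $\alpha,\beta\ge0$, supported on $A$, such that $\sum\alpha_i>\sum\beta_i$ and (2.6) holds with $\alpha,\beta$ in place of $d^+,d^-$. Since $P_i\subseteq N_i$, we may subtract $\min(\alpha_i,\beta_i)$ from both $\alpha_i$ and $\beta_i$. Such a pair therefore exists exactly when an improving direction is supported on $A$. □

We also need the cost of violating complementary slackness. Assume that all $r_k\ge0$, as is the case when every $N_k$ is nonempty. Let $x\ge0$ be supported on $T$, with $x(T)\ge1$, and serve each client from the nearest unit of $x$. The service cost of $k$ is $w_k\int_0^\infty(1-x(B(k,s)))^+ds$. By (2.4), the fixed costs total $\sum_kw_k\pi_k(x)$, where

$$\pi_k(x)=\sum_jx_jh_k(j)^+=\int_0^{r_k}x(B(k,s))\,ds$$

is the *payment* of $k$. Adding these, the cost of the solution is

$$\sum_{k\in I}w_k\big(r_k+V_k(x)+U_k(x)\big), \tag{2.7}$$

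where

$$V_k(x)=\int_0^{r_k}\big(x(B(k,s))-1\big)^+ds,\qquad U_k(x)=\int_{r_k}^\infty\big(1-x(B(k,s))\big)^+ds.$$

Since $F(v)=\sum_k w_kr_k$, it suffices to compare $V_k+U_k$ with $r_k$ for each client separately. Both functions are convex. Moreover $V_k(x)=0$ when $x(P_k)\le1$, and

$$V_k(x+x')\le V_k(x)+\pi_k(x')\qquad\text{for all } x,x'\ge0. \tag{2.8}$$

## 3. Proof of Theorem 2.1

The proof uses two lemmas. The first selects a site for a client. The second charges the payments for that site to an arc.

**Lemma 3.1.** For each client $a$ there is a random site $j_a\in N_a$ such that $\mathbb E\,h_k(j_a)^+\le r_a$ for every $k$ with $N_a\not\subseteq P_k$.

**Proof:** The smallest disc containing $N_a$ has radius at most $r_a$, and its center $o$ lies in the convex hull of $N_a$. Choose $j_a$ with mean $o$.

If $N_a\not\subseteq P_k$, then $h_k\le0$ at some point of $N_a$, so $h_k(o)\le r_a$. The function $h_k$ is concave and has a supergradient $g$ at $o$ with $|g|\le1$. Hence $h_k(j)\le r_a+g^T(j-o)$. The right side is nonnegative on $N_a$ and has mean $r_a$. □

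**Lemma 3.2.** Suppose that $N_a$ meets $P_k$ but is not contained in it. Then the arc $C_k\cap B(a,3r_a/2)$ has length at least $\sqrt5\,\mathbb E\,h_k(j_a)^+$.

**Proof:** Scale so that $r_k=1$. Put $s=|a-k|$ and $H=\mathbb E\,h_k(j_a)^+\le1$. The disc $B_a$ meets $C_k$, so $|1-s|\le r_a$. If the arc is all of $C_k$, the claim is clear. Otherwise its length $2\theta$ satisfies

$$\tfrac94r_a^2=(1-s)^2+4s\sin^2(\theta/2)\le(1-s)^2+s\theta^2.$$

If $s\le1$, this gives $2\theta\ge\sqrt5\,r_a$, and Lemma 3.1 applies. If $s=1+e$ with $e>0$, then $H\le r_a-e$. Thus

$$(1+e)\theta^2\ge\tfrac94(H+e)^2-e^2\ge\tfrac94H^2(1+e),$$

and $2\theta\ge3H$. □

**Proof of Theorem 2.1.** Scan the clients in order of nondecreasing radius. Make $a$ a *leader* if $B(a,3r_a/2)$ is disjoint from the corresponding discs of all earlier leaders. Open the sites $j_a$ of the leaders, chosen independently, and let $x$ be their incidence vector.

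Fix a client $k$. Some leader $a$ has $r_a\le r_k$ and $|a-k|\le3r_k$. So there is an open site within $4r_k$ of $k$, and $U_k(x)\le3r_k$. Put $X_a=h_k(j_a)^+$ for each leader, and let $p$ be the probability that some $X_a$ is positive. In that event $U_k(x)=0$. Therefore

$$\mathbb E\,U_k(x)\le3(1-p)r_k.$$

By Lemma 2.4(a), at most one leader has $N_a\subseteq P_k$. If there is one, its $X_a$ is always positive. Let $\Lambda$ be the set of the other leaders. In either case,

$$V_k(x)=\sum_aX_a-\max_aX_a\le\sum_{a\in\Lambda}X_a\cdot\mathbf 1[X_b>0\text{ for some leader } b\ne a].$$

Each indicator is independent of $X_a$ and has mean at most $p$. The arcs of Lemma 3.2 are disjoint for distinct leaders. Hence

$$\mathbb E\,V_k(x)\le p\sum_{a\in\Lambda}\mathbb E X_a\le p\,\frac{2\pi r_k}{\sqrt5}\le3pr_k.$$

By (2.7), the expected cost of this integer solution is at most $4F(v)$. □

## 4. Proof of Theorem 2.2

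We shall assemble a nearly optimal fractional solution from certificates for small sets. Constants in $O(\cdot)$ are absolute. Fix an integer $q\ge4$. Every set for which we request a certificate will have $2^{O(q)}$ elements, and we assume that $t$ is at least this large.

We may suppose that all radii are positive. Indeed, replace each zero radius by a small $\eta>0$. For such a client, $N_i$ is unchanged and $P_i$ becomes $N_i$, a set of sites at a single location. A certificate remains valid after its mass at each location is truncated to 1, and it then satisfies the new conditions too. With the new radii, (2.7) is an upper bound on the cost. The argument below uses only certificates, so we may let $\eta\to0$ at the end.

Choose $\sigma$ and $\tau$ independently and uniformly from $\{0,\dots,q-1\}$. For each integer $b$, put $\rho_b=2^{\sigma+bq}$. Client $i$ belongs to *band* $b$ if $\rho_b\le r_i<\rho_{b+1}$, and we then write $\rho(i)=\rho_b$. Summing a geometric series gives

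$$\mathbb E_\sigma\,\rho(i)\le2r_i/q. \tag{4.1}$$

The value of $\sigma$ is fixed until the end of the proof. Scan the clients in order of nondecreasing radius. Make $i$ a *key client* unless some earlier key client $a$ satisfies

$$|a-i|+r_a\le r_i+4\rho(i). \tag{4.2}$$

For a key client $a$, put $\hat B_a=B(a,r_a+\rho(a))$. The proof now takes five lemmas.

**Lemma 4.1.**

(a) For each client $k$ there is a key client $a$ with $r_a\le r_k$ and $B_a\subseteq B(k,r_k+4\rho(k))$.

(b) Key clients of band $b$ are more than $4\rho_b$ apart.

(c) Key clients of different bands have disjoint discs $\hat B$.

(d) The disc $B_k$ meets no disc $B_i$ of a key client in a band higher than that of $k$.

**Proof:** Parts (a) and (b) follow from (4.2). For (c), let $a$ be in a lower band than $i$. Then $\rho(a)\le r_a<\rho(i)$, so

$$|a-i|>r_i+4\rho(i)-r_a>r_i+\rho(i)+r_a+\rho(a).$$

For (d), suppose that the discs meet, and take $a$ from (a). Then

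$$|a-i|+r_a\le r_i+2r_k+4\rho(k)\le r_i+4\rho(i),$$

so $i$ is not a key client. □

For band $b$, use the square grid of side $G_b=4q\rho_{b+1}$ with a vertex at $4\tau\rho_{b+1}(1,1)$. A disc of diameter less than $4\rho_{b+1}$ meets a grid line for at most two values of $\tau$. Keep a key client $a$ of band $b$ if $\hat B_a$ meets no grid line. This has probability at least $1-2/q$.

The kept clients of one band in one cell, if there are any, form a *window* $W$. Put $T_W=\bigcup_{a\in W}N_a$. Clients of different windows have disjoint discs $\hat B$, so the sets $T_W$ are disjoint. By Lemma 4.1(b) and a comparison of areas,

$$|W|\le M:=(G_b/\rho_b)^2=(4q2^q)^2.$$

Put $\gamma_b=\rho_b/(qM)$, and note that $G_b/\gamma_b=2^{O(q)}$. For a window $W$ of band $b$, a site $j\in T_W$ is *deep* for a client $k$ if $h_k(j)>\gamma_b$. It is *shallow* for $k$ if $0<h_k(j)\le\gamma_b$.

We say that $k$ *encloses* $W$ if $N_a\subseteq P_k$ for some $a\in W$. A client encloses at most one window, since otherwise some three clients would have no certificate.

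The next lemma allows a bounded number of clients to represent all the others.

**Lemma 4.2.** Let $X\subseteq\mathbb R^2$, $I'\subseteq I$ and $\gamma>0$. Let $\Gamma$ be a finite set of points such that every $p\in X$ has some $g\in\Gamma$ with $|h_k(p)-h_k(g)|\le\gamma/2$ for all $k\in I'$. Then $I'$ splits into at most $(|\Gamma|+1)^3$ classes with the following property. If $k$ and $k'$ are in the same class, $p\in X$ and $h_k(p)>\gamma$, then $h_{k'}(p)>0$.

**Proof:** Classify $k$ by the set $\{g\in\Gamma:h_k(g)>\gamma/2\}$. The stated property is immediate. Each such set is the intersection of $\Gamma$ with a disc. Discs have Vapnik–Chervonenkis dimension 3, so Sauer's lemma bounds the number of these sets by $(|\Gamma|+1)^3$. See [14, Chapter 10]. □

For a window $W$ of band $b$, apply Lemma 4.2 to its cell, with $I'=I$, $\gamma=\gamma_b$ and a grid $\Gamma$ of $O((G_b/\gamma_b)^2)$ points. Form a set $A_W$ by adding to $W$ one representative of each class, chosen as follows. If some member of the class encloses a window other than $W$, take such a member $k'$, and also add a client $a'$ of that window with $N_{a'}\subseteq P_{k'}$. Otherwise take any member. Then $|A_W|=2^{O(q)}$.

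Let $Z_W(r)$ be the set of sites of $T_W$ that are deep for some client of radius at least $r$. Call $W$ *$r$-free* if some certificate for $A_W$ gives $Z_W(r)$ mass at most $1/q$. Every window is $\infty$-free.

**Lemma 4.3.** For each window $W$ there is a vector $x^W\ge0$, supported on $T_W$, such that

(a) $x^W(T_W)\le M$, and $x^W(N_a)\ge1-1/q$ for all $a\in W$;

(b) for every client $k$, the sites deep for $k$ have mass at most 1;

(c) this mass is 0 if $k$ encloses a window other than $W$, or if $W$ is $r_k$-free.

**Proof:** Let $r$ be the least value, among the radii and $\infty$, for which $W$ is $r$-free. Let $x$ be a corresponding certificate. For each $a\in W$, choose a nonnegative vector below $x$, supported on $N_a$ and of mass 1. Take the coordinatewise maximum of these vectors and set it to zero on $Z_W(r)$. The result $x^W\le x$ satisfies (a), and also the case of (c) in which $W$ is $r_k$-free.

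Let $k'$ represent the class of $k$. The sites of $T_W$ that are deep for $k$ lie in $P_{k'}$, and $x(P_{k'})\le1$. This proves (b). If $k$ encloses another window, then $P_{k'}$ contains the set $N_{a'}$, which has mass at least 1 and is disjoint from $T_W$. Hence $x(P_{k'}\cap T_W)=0$. □

A circle may meet windows from arbitrarily many bands, so a small loss in each band is not enough. The next lemma makes the losses decrease geometrically.

**Lemma 4.4.** There is an absolute constant $c\ge1$ with the following property. If $G_b\le10^{-4}r_k$, then at most $2^{cq}(r_k/G_b)^{2/3}$ windows of band $b$ have a cell meeting $C_k$ and fail to be $r_k$-free.

**Proof:** Write $r=r_k$, $G=G_b$, $\gamma=\gamma_b$ and $L=\sqrt{Gr}$. Thus $100G\le L\le r/100$. Cut $C_k$ into $O(r/L)$ arcs of length at most $L$, and fix one. Take coordinates with the origin at its midpoint and the first axis tangent to it. The arc is within $G/8$ of this axis, so the cells meeting it lie in

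$$R=[-L,L]\times[-2G,2G].$$

Let $\xi_1\le\dots\le\xi_s$ be the abscissas of the centers of those cells that carry windows. We may assume $s\ge5$. Put

$$\mu_i=\min(\xi_i-\xi_2,\ \xi_{s-1}-\xi_i).$$

By area, only $O(1)$ windows have $\mu_i<4G$. Group the others according to the term attaining the minimum, and according to the number $\ell\in\{4G,8G,16G,\dots\}$ with $\ell\le\mu_i<2\ell$. Here $\ell\le L$, so there are $O(\log(L/G))$ groups. The cells of one group lie in a subrectangle $X$ of $R$ of length at most $2\ell$ and height $4G$.

Fix a group. Let $I'$ consist of the clients $k'$ with $r_{k'}\ge r$ and $h_{k'}(p)>0$ at some point $p$ in a cell of the group. We claim that

$$|\partial_1h_{k'}|\le14G/\ell\quad\text{on } R,\qquad\text{for all } k'\in I'. \tag{4.3}$$

The client $k'$ does not enclose both of the last two windows. So one of their cells contains a point $p'$ with $h_{k'}(p')\le0$. The diameter of $R$ is at most $3L$, and so $k'$ is at distance at least $r-3L\ge r/2$ from $R$. The Hessian of $h_{k'}$ therefore has norm at most $2/r$ on $R$. It follows that $\partial_1h_{k'}$ varies over $R$ by at most $6L/r=6G/L\le6G/\ell$.

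The abscissa of $p'$ exceeds that of $p$ by some $\Delta\ge\ell-\sqrt2G\ge\ell/2$. Since $|\partial_2h_{k'}|\le1$,

$$0>h_{k'}(p')-h_{k'}(p)\ge\Delta\min_R\partial_1h_{k'}-4G.$$

Thus the minimum of $\partial_1h_{k'}$ is below $8G/\ell$, and its maximum is at most $14G/\ell$. The first two windows give the opposite bound in the same way. This proves (4.3).

By (4.3), Lemma 4.2 applies to $X$ and $I'$ with a grid of horizontal spacing at most $\gamma\ell/(56G)$ and vertical spacing at most $\gamma/4$. Such a grid needs only $O((G/\gamma)^2)$ points, whatever the value of $\ell$. Taking one client from each class gives a set $Y$ with $|Y|\le\nu$, for a positive integer $\nu=2^{O(q)}$, such that

$$Z_W(r)\subseteq\bigcup_{k'\in Y}P_{k'}\qquad\text{for every window } W\text{ of the group}.$$

Suppose that $q\nu$ windows of the group are not $r$-free. The union of $Y$ and their sets $A_W$ has $2^{O(q)}$ elements, so it has a certificate. This certificate gives total mass at most $\nu$ to the disjoint sets $Z_W(r)$. One of them receives at most $1/q$, which is a contradiction.

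Summing over groups and arcs, the number of windows that are not $r$-free is $O\big(q\nu\sqrt{r/G}\,\log(r/G)\big)$. □

**Lemma 4.5.** The vector $x=\sum_Wx^W$ satisfies $\mathbb E_\tau V_k(x)=O(r_k/q+\rho(k))$ for every client $k$.

**Proof:** Let $k$ be in band $b$. By Lemma 4.1(d), only windows of bands $\beta\le b$ have sites in $P_k$. We use (2.8) to treat the parts of $x$ separately.

First consider the shallow sites. If a window of band $\beta$ has a shallow site $j\in N_a$, then $j$ is within $\gamma_\beta\le\rho_\beta/2$ of $C_k$. As $\rho_\beta\le r_k$, the disc $\hat B_a$ contains an arc of $C_k$ of length $\rho_\beta$. These arcs are disjoint for different windows. The payment of $k$ to the shallow sites of the window is at most $M\gamma_\beta=\rho_\beta/q$. So all shallow sites together receive at most $2\pi r_k/q$.

Next consider the deep sites. If $k$ encloses a window, their total mass is at most 1 by Lemma 4.3, and we are done. Assume that $k$ encloses no window. If a window of band $\beta$ has a deep site $j\in N_a$, then $B_a$ also contains a point where $h_k\le0$. Hence the cell of the window meets $C_k$, and $h_k(j)\le2r_a$. By Lemma 4.3(b), the deep sites of this window receive a payment of at most $2\rho_{\beta+1}\le G_\beta$.

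In band $b$, the disc $B_k$ meets at most four cells, and it meets only one with probability at least $1-2/q$. So the expected value of $V_k$ on the deep part of this band is at most $6r_k/q$.

In a band $\beta=b-i$ with $i\ge1$, the circle $C_k$ meets $O(r_k/G_\beta+1)$ cells. The deep sites of this band therefore receive

$$O\big((r_k/G_\beta+1)\rho_{\beta+1}\big)=O(r_k/q+\rho(k)).$$

We use this estimate for the boundedly many $i<3c+6$. For the remaining $i$, the inequality $4q\le2^q$ gives

$$G_\beta\le2^{-(i-2)q}r_k\le10^{-4}r_k.$$

By Lemmas 4.3(c) and 4.4, the deep sites of band $\beta$ then receive at most

$$2^{cq}(r_k/G_\beta)^{2/3}G_\beta\le2^{cq-(i-2)q/3}r_k.$$

The sum of these terms over $i\ge3c+6$ is $O(2^{-q}r_k)$. □

**Proof of Theorem 2.2.** Let $\bar x=\mathbb E_\tau x$. Every key client has

$$\bar x(N_a)\ge(1-2/q)(1-1/q)\ge1-3/q.$$

Put $\theta=(1-3/q)^{-1}=1+O(1/q)$. By Lemma 4.1(a), $U_k(\theta\bar x)\le4\rho(k)$ for every $k$. Also $(\theta y-1)^+\le\theta(y-1)^++\theta-1$. Convexity and Lemma 4.5 thus give

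$$V_k(\theta\bar x)\le\theta V_k(\bar x)+(\theta-1)r_k=O(r_k/q+\rho(k)).$$

Insert these estimates in (2.7), average over $\sigma$ and use (4.1). We obtain $z_{LP}\le(1+O(1/q))F(v)$.

The argument requires $q\ge4$ and $t\ge2^{c'q}$ for an absolute constant $c'$. If $t\ge2^{4c'}$, take $q=\lfloor(\log_2t)/c'\rfloor$. For smaller $t\ge3$, the point is E-stationary and the claim follows from Theorem 2.1. □

## 5. Proof of Theorem 2.3

In each example we specify the demands and radii, and then define the fixed costs by (2.4). The resulting $v$ is feasible, with $T=J$.

### (a) The plane

A *node* consists of the four sites

$$p_1=(0,0),\qquad p_2=(4,0),\qquad p_3=(2,2),\qquad p_4=(2,-2)$$

and the following four clients.

| Client | Position | Radius | Sites in its disc |
|---|---|---|---|
| 1 | (1, 1) | 1.5 | $p_1,p_3$ |
| 2 | (3, 1) | 1.5 | $p_2,p_3$ |
| 3 | (2, −1) | 2.5 | $p_1,p_2,p_4$ |
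| 4 | (2, −6) | 4.5 | $p_4$, and the site $p_1$ of each child |

A node that is not a leaf has two children, attached at the points $(6.5,-6)$ and $(2,-10.5)$ of the circle of client 4. A child is a copy scaled by $1/100$. Its first axis lies along the outward normal, and its origin is $1/200$ inside the circle.

Start with a *root client* of radius 4.5. In the same way, attach three complete binary trees of nodes, with levels $1,\dots,L$, at equally spaced points of its circle.

We check that the table lists all incidences. By induction, a subtree lies in $B(0,12)$ in its own coordinates, and all its sites except the origin have abscissa at least 1. In the coordinates of its parent, it therefore lies within $0.125$ of its attachment point. Each attachment point is more than 4 away from the other attachment points, from the sites of the parent, and from discs 1, 2 and 3. Finally, all sites of the subtree except its origin are at least $0.005$ outside the disc to which it is attached. So the table is correct and $N_i=P_i$ for all $i$. The incidences are unchanged if the radii vary by $0.1\%$.

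Choose the demands so that $v_i=1$ for the root and $v_i=2^{-h}$ at level $h$. Level $h$ has $3\cdot2^{h-1}$ nodes, so $F(v)=1+6L$.

Now multiply $v_i$ by $1.001$ for the root and for all clients 2 and 4, and by $0.999$ for all clients 1 and 3. The changes cancel at every site, so the new vector is feasible. They also cancel within every node. Hence

$$z_{LP}\ge F(v)+0.001. \tag{5.1}$$

We claim that $v$ is $2^{L-1}$-stationary. Let $|A|\le2^{L-1}$. Among the $3\cdot2^{L-1}$ leaves, choose $2^L$ whose client 4 is not in $A$. Give these leaves the value $1/2$ and the other leaves the value 0. Give every other node the average of the values of its children. At a node of value $y$, put

$$x_{p_1}=x_{p_2}=y,\qquad x_{p_3}=1-y,\qquad x_{p_4}=1-2y.$$

The three values at level 1 sum to 1. Thus every disc has mass exactly 1, except the discs of client 4 at the chosen leaves. So $x$ is a certificate for $A$.

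Take $L=\lceil\log_2t\rceil+1$. There are $1+12(2^L-1)<48t$ clients, and (5.1) gives part (a).

### (b) Dimension 3

Place two *large* clients at $(0,0,\pm1)$, each with demand 1 and radius 1. Let $\lambda\ge8$ be a power of 2. For each of $\lambda^3$ consecutive integers $h$ with $2^h\ge4\lambda$, put $\delta_h=4^{-h}$. In the horizontal plane, take the axis-parallel square with center $(2^{-h},0,0)$ and side $2^{-h}/4$. Divide it into $1/(16\lambda^2\delta_h)$ squares of side $\lambda\delta_h$.

At the center of each, put a *small* client of level $h$, with demand $2/\lambda$ and radius $2\delta_h$. Give it two sites, at distance $2\delta_h$ along the segments to the two large clients.

A small client of level $h$ is outside both large balls and within $\delta_h$ of each. So each of its sites lies in exactly one large ball and has $f_j\ge\delta_h$. Small clients of levels $h$ and $h'$ are at least $\lambda\max(\delta_h,\delta_{h'})$ apart. A small client $a$ of level $h$ is thus at least $(\lambda-2)\delta_h$ from the sites of all the others. In particular, $N_a$ consists of its own two sites and $P_a$ is empty.

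By (2.6), a large client cannot be raised, and a small client can be raised only if both large clients are lowered. So $v$ is E-stationary. The numbers $\delta_h$, summed over all small clients, total $\lambda/16$. Therefore $F(v)=2+1/4$.

On the other hand, give the large clients radius 0 and the small ones radius $(2+\lambda/2)\delta_h$. Each small client then contributes $\delta_h$ to its own sites and nothing to the others. This is feasible, so $z_{LP}\ge\lambda/16$. Letting $\lambda\to\infty$ proves part (b).

### (c) Dimension 8

Identify $\mathbb R^8$ with $\mathbb C^4$, and let $K$ be a large integer. For each $K$-th root of unity $\zeta$ and each $s\in\{1,2,3,4\}$, place a large client at $4\zeta e_s$, with demand 1 and radius $\sqrt{12}$. If $p=(\zeta_1,\dots,\zeta_4)$ is a vector of such roots, then

$$|p-4\zeta e_s|^2=12+4|\zeta-\zeta_s|^2. \tag{5.2}$$

So $p$ lies on the spheres of exactly four large clients, which we call its *neighbors*.

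Select each of the $K^4$ points $p$ independently with probability $K^{\epsilon-1}$, where $\epsilon=1/(2t)$. For fixed $t$ and $e\le t$, the expected number of sets of $e$ selected points having fewer than $e$ neighbors is at most a constant times

$$K^{e-1}K^{e(\epsilon-1)}\le K^{-1/2}.$$

For large $K$ there is thus a selection of $n\ge K^{3+\epsilon}/2$ points containing no such set. Discard the large clients that are neighbors of no selected point.

Put $\delta=K^{-2}$. At each selected point place a small client with demand $1/K$ and radius $\delta$. Give it four sites, at distance $\delta$ in the directions of its neighbors. These directions have negative inner products, and distinct roots are at least $4/K$ apart. Together with (5.2), this shows that each site lies in exactly one large ball and has $f_j=\delta$. For a small client $a$, the set $N_a$ consists of its four sites and $P_a$ is empty.

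Let $|A|\le t$. By Hall's theorem, the small clients of $A$ can be matched to distinct neighbors. Put mass 1 on the corresponding sites. For each unmatched large client of $A$, put mass 1 on any one site in its ball. This is a certificate, so $v$ is $t$-stationary.

We have $F(v)\le14K+n\delta/K$. Giving the large clients radius 0 and the small ones radius $\delta+1/K$ is feasible, so $z_{LP}\ge n\delta$. Hence

$$F(v)/z_{LP}\le28K^{-\epsilon}+1/K,$$

which tends to 0. This proves part (c). □

## 6. Relationship with Erlenkotter's Algorithm

Theorem 2.1 concerns ascent and adjustment as they are described in [5], continued until no direction (1.5) improves. Erlenkotter's own implementation tries only selected adjustments, and the theorem applies to its output only when that output is E-stationary. Likewise, Theorem 2.3 exhibits poor stationary points, but we do not claim that a particular starting rule leads to them.

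Exact stationarity is not needed for the factor 4. Fix $\eta>0$. A *move* replaces $v$ by $v+\eta d$, where $d$ has the form (1.5) and the result is feasible. Starting from $v=0$, at most $z_{LP}/\eta$ moves can be made. For a Euclidean problem in the plane, when no move remains,

$$z_{IP}\le4F(v)+(m^2+6m)\eta. \tag{6.1}$$

To see this, redefine

$$T=\{j:S_j(v)>-2\eta\},\qquad N_i=\{j\in T:c_{ij}\le v_i+\eta\},\qquad P_i=\{j\in T:c_{ij}<v_i-\eta\}.$$

If either conclusion of Lemma 2.4(a) failed for these sets, the corresponding move would be feasible. Now repeat Section 3, using the radii $r_a^+=(v_a+\eta)/w_a$ for the leaders and $r_k^-=(v_k-\eta)/w_k$ in $h_k$ and $C_k$. For each $k$, the expected distance to an open site plus the expected payment is at most

$$4(1-p)r_k^++4pr_k^-\le4r_k^+.$$

Each of the at most $m$ open sites has $f_j\le\sum_kw_kh_k(j)^++(m+2)\eta$. This proves (6.1).

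In particular, with $\eta=\epsilon z_{IP}/(m^2+6m)>0$, any sequence of moves from $v=0$ stops within $(m^2+6m)/\epsilon$ steps, at a point with $F(v)\ge(1-\epsilon)z_{IP}/4$. We have not bounded the number of steps needed to reach the accuracy of Theorem 2.2.

## 7. Extensions

Theorem 2.1 holds for every norm on the plane, including the rectilinear norm, with 7 in place of 4. By Gołąb's theorem [17], a circle of radius $r$ has length between $6r$ and $8r$ in its own norm. Choose the leaders so that the discs $B(a,3r_a)$ are disjoint, and open any site $j_a\in N_a$ for each. Then $U_k\le6r_k$.

If $N_a$ meets $P_k$ without being contained in it, then $h_k(j_a)\le\min(2r_a,r_k)$. In that case $B(a,3r_a)$ contains an arc of $C_k$ of length at least $\min(4r_a,6r_k)\ge2h_k(j_a)^+$. Hence $V_k\le4r_k$. For an integer solution at most one of $U_k$ and $V_k$ is nonzero, and the factor 7 follows from (2.7).

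Three questions remain open. We do not know the best constant in Theorem 2.1, whether Theorem 2.2 holds for every planar norm, or whether $t$-stationary points approach optimality as $t\to\infty$ in dimensions 3 to 7.

## References

[1] S. Arora, P. Raghavan and S. Rao, "Approximation Schemes for Euclidean k-Medians and Related Problems," *Proceedings of the 30th ACM Symposium on Theory of Computing* (1998), 106-113.

[2] O. Bilde and J. Krarup, "Sharp Lower Bounds and Efficient Algorithms for the Simple Plant Location Problem," *Annals of Discrete Mathematics* 1 (1977), 79-97.

[3] F. A. Chudak and D. B. Shmoys, "Improved Approximation Algorithms for the Uncapacitated Facility Location Problem," *SIAM Journal on Computing* 33 (2003), 1-25.

[4] V. Cohen-Addad, P. N. Klein and C. Mathieu, "Local Search Yields Approximation Schemes for k-Means and k-Median in Euclidean and Minor-Free Metrics," *SIAM Journal on Computing* 48 (2019), 644-667.

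[5] A. R. Conn and G. Cornuéjols, "A Projection Method for the Uncapacitated Facility Location Problem," Report CS-87-19, University of Waterloo (1987); *Mathematical Programming* 46 (1990), 273-298.

[6] T. Erlebach, K. Jansen and E. Seidel, "Polynomial-Time Approximation Schemes for Geometric Intersection Graphs," *SIAM Journal on Computing* 34 (2005), 1302-1323.

[7] D. Erlenkotter, "A Dual-Based Procedure for Uncapacitated Facility Location," *Operations Research* 26 (1978), 992-1009.

[8] Z. Friggstad, M. Rezapour and M. R. Salavatipour, "Local Search Yields a PTAS for k-Means in Doubling Metrics," *SIAM Journal on Computing* 48 (2019), 452-480.

[9] M. Hajiaghayi, M. Mahdian and V. Mirrokni, "Metric Facility Location at the Approximation Threshold," arXiv:2611.35229 (2026).

[10] D. S. Hochbaum and W. Maass, "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *Journal of the ACM* 32 (1985), 130-136.

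[11] K. Jain and V. V. Vazirani, "Approximation Algorithms for Metric Facility Location and k-Median Problems Using the Primal-Dual Schema and Lagrangian Relaxation," *Journal of the ACM* 48 (2001), 274-296.

[12] M. Körkel, "On the Exact Solution of Large-Scale Simple Plant Location Problems," *European Journal of Operational Research* 39 (1989), 157-173.

[13] S. Li, "A 1.488 Approximation Algorithm for the Uncapacitated Facility Location Problem," *Information and Computation* 222 (2013), 45-58.

[14] J. Matoušek, *Lectures on Discrete Geometry*, Springer (2002).

[15] D. Průša and T. Werner, "Solving LP Relaxations of Some NP-Hard Problems Is as Hard as Solving Any Linear Program," *SIAM Journal on Optimization* 29 (2019), 1745-1771.

[16] D. B. Shmoys, É. Tardos and K. Aardal, "Approximation Algorithms for Facility Location Problems," *Proceedings of the 29th ACM Symposium on Theory of Computing* (1997), 265-274.

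[17] A. C. Thompson, *Minkowski Geometry*, Cambridge University Press (1996).
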